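# LOCAL OBSTRUCTIONS AND FIRST-ORDER OPTIMAL DEADLINES FOR MAXIMIN-SUFFICIENT LEARNING UNDER STRATEGIC FEEDBACK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A defender needs an $\varepsilon$-maximin policy for an unknown zero-sum game, and an informed opponent picks the law of each diagnostic transcript adaptively from a convex set. For finite models, queries and transcripts and small error level $\delta$, a known theorem decides when such a policy can be learned and gives a deadline with no matching lower bound. We strengthen both halves. First, for an arbitrary library of models, with countable queries and transcripts and compact channels, we find the error threshold for learners that stop almost surely. If the policy space has dimension $p$ and $\delta<1/(p+2)$, a local obstruction is the only barrier to learning, and this range of $\delta$ cannot be enlarged. Second, for $M<\infty$ models with standard Borel queries and transcripts and dominated, measurable channels, we identify the leading constant of the optimal deadline as the value $T$ of a deterministic game. When $T$ is finite and $L=\log(1/\delta)$ exceeds $M^2$ by logarithmic factors, the optimal deadline is $TL+O\big((T+1)(ML\log L)^{2/3}\big)$. The hidden constant is absolute, so the bound holds uniformly over query pools, alphabets, supports and likelihood ratios. The same game determines, to first order, which model-dependent deadlines can be met with probability $1-\delta^\rho$, for each $\rho\in(0,1]$.

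## 1 INTRODUCTION

A defender who calibrates against an informed opponent has to settle two matters in advance: whether calibration can succeed, and how many episodes to reserve for it. Tied best responses complicate both. Each model explains a whole set of transcript laws, and the opponent can move within that set as the evidence develops.

Anonymous (2026), cited below as [MSL], formulates this problem. Its main result, Theorem 4.4, assumes finite models, queries and transcripts, polytope channels, exact computation and $\delta<1/(p+2)$. It states that an $(\varepsilon,\delta)$-correct learner exists unless some group of models has no common $\varepsilon$-maximin policy and shares a transcript law at every query. Its learner may fail to return a policy. Its deadline grows at least linearly with the number of queries, even when the added queries carry no information.

We prove three things.

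(i) **When learning is possible.** For any library, with countable queries and transcripts and compact channels, we determine the error threshold for almost surely terminating learners (Theorem 4.1). The condition of [MSL] is no longer sufficient, and a local version replaces it. Compact game classes with a continuum of queries are covered at all tolerances but one, under continuity assumptions (Corollary 4.2).

(ii) **How long it takes.** For a finite library with general dominated feedback, we give upper and lower bounds on deadlines that agree to first order (Theorem 4.4, Corollary 4.5). Both bounds use the same history-dependent selectors, the same probability budgets and the same cost. These are the three respects in which the bounds of [MSL, Remark E.19] fail to meet. Our relative error depends on the instance only through $M$ and $T$.

(iii) **What the constant is.** Under the hypotheses of (ii), $T$ is within a factor $p+1$ of a one-step ratio of decision error to information (Proposition 4.6). For finite queries and transcripts with probabilities bounded below, the constant of an arbitrary library is the supremum over its finite sublibraries (Corollary 4.7).

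## 2 RELATED WORK

Separation conditions for sequential tests between two sets of i.i.d. laws go back to Hoeffding & Wolfowitz (1958). Theorem 4.1 is a criterion of that kind with queries, adaptive selectors and overlapping answers. For two convex hypotheses, Goldenshluger et al. (2015) construct nearly optimal tests, and Brandão et al. (2020) and Modak et al. (2025) find exponents against an adaptive adversary. With one law per query, optimal expected stopping times are known for multiple answers (Degenne & Koolen, 2019), infinitely many answers (Poiani et al., 2026) and dominated models (Degenne & Serré, 2026). Lalitha & Javidi (2016) introduce an exponentially small overrun probability for two simple hypotheses.

Two lines are closest to our deadline theorem. The first has sharp constants but one law per query. Nitinawarat et al. (2013) bound the fixed-sample exponent of controlled sensing. Komiyama et al. (2022) express the minimax exponent for Bernoulli and Gaussian arms as a limit of batch games, and Vijayan (2025) gives a differential game for simple hypotheses. The second line allows adaptively chosen laws but does not determine constants: Chen & Rakhlin (2025) and Appel & Kosoy (2025) bound risk or regret by decision-estimation coefficients. To our knowledge, no earlier result gives the leading constant for set-valued feedback with many models and overlapping answers, or a remainder for it that is uniform over channels. Appendix A attributes the proof techniques.

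## 3 PROBLEM SETTING

**Game family and objective.** Each model $\theta\in\Theta$ is a zero-sum game. The defender's policies form a common polytope $X$ of dimension $p\ge1$. The loss $\mathrm{Gap}_\theta(x)$ is the maximin value minus the worst-case payoff of $x$; it is continuous and convex, with minimum zero. Fix $\varepsilon>0$. A policy *serves* $\theta$ if it lies in $\mathcal U_\theta=\{x:\mathrm{Gap}_\theta(x)\le\varepsilon\}$. A set $C$ of models is a *conflict* if no policy serves all its members, that is, if $\Gamma(C):=\min_x\sup_{\theta\in C}\mathrm{Gap}_\theta(x)>\varepsilon$. By compactness and Helly's theorem, every conflict contains one with at most $p+1$ members.

For a finitely supported weight vector $u\ge0$, write $|u|=\sum_\theta u_\theta$ and
$$r(u)=\min_{x\in X}\sum_{\theta:\,x\notin\mathcal U_\theta}u_\theta .$$
Let $r^*(C)$ be the supremum of $r(w)$ over finitely supported priors $w$ on $C$, with $r^*(\varnothing)=0$. Then $r^*(C)\ge1/(p+1)$ if $C$ is a conflict, and $r^*(C)=0$ otherwise.

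**Diagnostic queries and strategic feedback.** In each episode the learner announces a query $q\in\mathcal Q$ and receives a transcript in $\mathcal Z$. A *selector*, which sees $q$ and all earlier queries and transcripts, chooses the transcript's law from a nonempty convex set $\mathcal P_\theta(q)$, the *channel*. In [MSL] this set is the image of the opponent's best responses. We use two sets of hypotheses, each weaker than those of [MSL, Theorem 4.4].

**Assumption 3.1 (Arbitrary library).** $\Theta$ is any nonempty set, $\mathcal Q$ and $\mathcal Z$ are countable, and each channel is compact in total variation.

**Assumption 3.2 (General feedback).** $2\le M=|\Theta|<\infty$, and $\mathcal Q$ and $\mathcal Z$ are standard Borel. For each $q$, one $\sigma$-finite measure dominates $\bigcup_\theta\mathcal P_\theta(q)$. Either $\mathcal Q$ is countable, or each set $\{(q,P):P\in\mathcal P_\theta(q)\}$ is Borel. Selectors are universally measurable.

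**Correctness and deadlines.** The learner sees its queries and transcripts and may randomize. It returns $\hat x$ after $\tau$ episodes, with $\tau=\infty$ if it returns nothing. It is *$(\varepsilon,\delta)$-correct* if $\mathbb P_\theta\{\tau<\infty,\ \hat x\in\mathcal U_\theta\}\ge1-\delta$ for every model and selector. Throughout, $\delta\in(0,1)$ and $L=\log(1/\delta)$.

The *optimal deadline* $n^*(\delta)$ is the least $n$ for which some correct learner always has $\tau\le n$. For $\rho\in(0,1]$, a vector $n\in[0,\infty)^\Theta$ is *$(\delta,\rho)$-attainable* if some $(\varepsilon,\delta)$-correct learner has $\mathbb P_\theta\{\tau>n_\theta\}\le\delta^\rho$ for every model and selector. The deadline of [MSL], which has a second budget $\delta'$, is a guarantee of this form with $\delta^\rho=\delta+\delta'$.

**Running example: a triangle of channels.** This instance is from [MSL, Remark B.17]. There are three models and three actions, with $\mathrm{Gap}_i(x)=1-x_i$ and $\varepsilon=0.6$, so the full library is the only conflict. There is one query, and $\mathcal P_i$ consists of the laws on $\{1,2,3\}$ with $P(i)=0.1$ and all entries at least $0.1$. Any two channels meet, but no law lies in all three.

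## 4 LEARNABILITY AND DEADLINES

The supporting lemmas are in Appendix B, and the results of this section are proved in Appendix C.

### 4.1 LOCAL OBSTRUCTIONS IN AN ARBITRARY LIBRARY

Enumerate the queries as $q_1,q_2,\dots$. A *profile* $s$ assigns a law $s_q$ to each query, and $S_\theta=\prod_q\mathcal P_\theta(q)$ is the set of profiles that $\theta$ can produce. Put
$$d(s,s')=\sup_i2^{-i}\|s_{q_i}-s'_{q_i}\|_2,\qquad C_\eta(s)=\{\theta:d(s,S_\theta)\le\eta\},$$
$$\delta^*=\sup_{s\in\bigcup_\theta S_\theta}\ \inf_{\eta>0}\ r^*(C_\eta(s)).$$
A *local obstruction* is a profile $s\in\bigcup_\theta S_\theta$ such that $C_\eta(s)$ is a conflict for every $\eta>0$.

**Theorem 4.1 (A matched condition for any library).** *Under Assumption 3.1:*

1. *If $\delta>\delta^*$, some $(\varepsilon,\delta)$-correct learner returns a policy almost surely under every model and selector. If $\bigcup_\theta S_\theta$ is compact, its stopping time is bounded.*
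2. *If $\delta<\delta^*$, no correct learner has this almost sure termination. If $\delta<\delta^*/(1+\delta^*)$, no learner is correct.*
3. *For $\delta<1/(p+2)$, a correct learner exists if and only if there is no local obstruction. For each $p\ge1$ there is an instance on which this equivalence fails at $\delta=1/(p+2)$.*

In a finite library, $C_\eta(s)=\{\theta:s\in S_\theta\}$ for small $\eta$. Part 3 is then the criterion of [MSL], and part 1 adds bounded stopping. In an infinite library, models that conflict and merely accumulate at an admissible profile already prevent learning at small $\delta$. The constant $1/(p+2)$ can be relaxed for finite libraries [MSL, Remark E.8], but part 3 shows that it is sharp in general.

**Corollary 4.2 (Compact game classes).** *Let $\Theta$ be a compact metric space, $\mathrm{Gap}$ jointly continuous, $\mathcal Z$ finite and $\mathcal Q$ arbitrary. Suppose that $\{(\theta,P):P\in\mathcal P_\theta(q)\}$ is closed for each $q$. Let $\varepsilon^*$ be the supremum of $\Gamma(\Xi)$ over finite groups $\Xi$ that share a law at every query. If $\varepsilon>\varepsilon^*$, then for every $\delta$ some $(\varepsilon,\delta)$-correct learner uses finitely many queries and has a bounded stopping time.*

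Best-response channels have closed graphs when diagnostic payoffs and chance probabilities are continuous in $\theta$, because a limit of best responses is then a best response. For $\varepsilon<\varepsilon^*$, some conflict with at most $p+1$ members shares a law at every query. Given a measurable choice of these laws, [MSL, Theorem 4.3] excludes every $\delta<1/(p+1)$.

### 4.2 JOINT INFORMATION AND THE EVIDENCE GAME

Now let Assumption 3.2 hold. For nonzero $u\in[0,\infty)^\Theta$, define the *joint information*
$$J_q(u)=\inf_{R,\ P_\theta\in\mathcal P_\theta(q)}\ \sum_{\theta:\,u_\theta>0}u_\theta\,\mathrm{KL}(R\|P_\theta),\qquad J(u)=\sup_qJ_q(u),$$
where $R$ ranges over all laws on $\mathcal Z$. The function $J$ takes values in $[0,\infty]$, is nondecreasing, and satisfies $J(cu)=cJ(u)$ for $c>0$. For channels compact in total variation, Pinsker's inequality shows that $J(\mathbf 1_\Xi)=0$ exactly when $\Xi$ shares a law at every query. We use $1/0=\infty$ and $1/\infty=0$.

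**Definition 4.3 (Evidence game).** Fix $\rho\in(0,1]$ and $t\in[0,\infty)^\Theta$. A position consists of an evidence vector $y\ge0$ and a clock $c$, both initially zero. Model $\theta$ is *live* if $y_\theta<1$ and *urgent* if $y_\theta<\rho$. The learner wins once the live models are not a conflict or no model is urgent. Until then, a move has two parts.

- The learner picks a nonzero $u\ge0$, and the clock advances by $1/J(u)$. The move is *legal* if the new clock is at most $t_\theta$ for every currently urgent $\theta$.
- The opponent picks $v\ge0$ with $\operatorname{supp}v\subseteq\operatorname{supp}u$ and $\langle u,v\rangle=1$, and $y$ becomes $y+v$.

Let $\mathcal T_k(\rho)$ be the set of $t$ for which the learner can force a win within $k$ legal moves. Put
$$T_k=\inf\{a\ge0:a\mathbf 1\in\mathcal T_k(1)\},\qquad T=\inf_kT_k .$$

In words, the learner buys one unit of $u$-weighted evidence at price $1/J(u)$, and the opponent decides which models that evidence counts against. The game has no randomness, and the channels enter only through $J$.

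### 4.3 MATCHING BOUNDS ON THE DEADLINE

**Theorem 4.4 (Optimal deadlines).** *Let Assumption 3.2 hold and let $\rho\in(0,1]$. Fix an integer $\beta\ge3$ such that $\gamma:=\log(14M\beta)/\beta\le1/2$, and put $K=8M^2\beta^2$.*

1. *If $k\ge1$ and $t\in\mathcal T_k(\rho)$, then $(L+k/\rho)\,t+k\mathbf 1$ is $(\delta,\rho)$-attainable, by a deterministic learner with a bounded stopping time.*
2. *If $n$ is $(\delta,\rho)$-attainable and $\Lambda:=L-(\gamma L+2K)/\rho>0$, then $(n+K\mathbf 1)/\Lambda\in\mathcal T_K(\rho)$.*
3. *$T<\infty$ if and only if $J(\mathbf 1_\Xi)>0$ for every conflict $\Xi$. In that case $T\le T_K\le T/(1-\gamma)$, and for every $\delta$,*
$$|n^*(\delta)-TL|\le2T(\gamma L+K)+K .\tag{4.1}$$
*If $T=\infty$, no learner is $(\varepsilon,\delta)$-correct for any $\delta<1/(p+1)$.*

The numbers $\gamma$ and $K$ depend only on $M$ and the free parameter $\beta$. In particular, a game whose length is fixed before the channels are known approximates $T$ to any prescribed relative accuracy.

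**Corollary 4.5 (First-order form).** *Let Assumption 3.2 hold. If $T<\infty$, $L\ge3$ and $L\ge1000M^2\log^2L$, then*
$$|n^*(\delta)-TL|\le(30T+10)\,(ML\log L)^{2/3}.$$
*For fixed $\rho\in(0,1]$, a vector $t$ is the limit of $n(\delta)/L$ as $\delta\downarrow0$, for some $(\delta,\rho)$-attainable vectors $n(\delta)$, if and only if $t$ lies in the closure of $\bigcup_k\mathcal T_k(\rho)$.*

### 4.4 EVALUATING THE CONSTANT

**Proposition 4.6 (One-step bounds).** *Under Assumption 3.2, let $T_\circ=\sup\{r(u)/J(u):r(u)>0\}$, with $\sup\varnothing=0$. Then*
$$T_\circ\le T\le(p+1)\,T_\circ .$$
*If $\Theta$ is the only conflict, then $T=1/\sup_{|w|=1}J(w)$.*

For one query with singleton channels, the last formula reduces to the multivariate Chernoff exponent for hypothesis exclusion (Mishra et al., 2024).

**Corollary 4.7 (Deadlines for infinite libraries).** *Let $\Theta$ be any set with at least two elements, and let $\mathcal Q$ and $\mathcal Z$ be finite. Suppose that every law in every channel gives each symbol probability at least $\pi_0>0$. Then $n^*(\delta)/L\to\sup_FT(F)$ as $\delta\downarrow0$, where $T(F)$ is the constant of the finite sublibrary $F$.*

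## 5 ALGORITHM AND ACQUISITION

The learner of Theorem 4.4 turns each move of the game into a block of episodes. Lemma B.1 supplies one betting factor per model. Each factor has expectation at most one under every law in its model's channel, and the $u$-weighted sum of their logarithms is large at *every* transcript. Chance and the selector can therefore affect how the evidence is divided, but cannot push its weighted total below the amount purchased.

**Algorithm 1.** Input: $\delta$, $\rho$, and a winning strategy for some $t\in\mathcal T_k(\rho)$. Set $\Lambda_+=L+k/\rho$ and $y=0$.

1. If some policy serves all live models, return it. Otherwise, if no model is urgent, run a fresh learner with error $\delta/4$ and bounded stopping time, and return its output.
2. Take the strategy's move $u$. Set $m=\lfloor\Lambda_+/J(u)\rfloor+1$ and choose $q$ with $J_q(u)>\Lambda_+/m$.
3. Take factors $e_\theta$ from Lemma B.1 with $h=\Lambda_+/m$, and set $e_\theta=1$ off the support of $u$.
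4. Run $q$ for $m$ episodes. Let $E_\theta$ be the product of $e_\theta$ over their transcripts.
5. Treat $v=\log^+E/\langle u,\log^+E\rangle$ as the opponent's reply, add it to $y$, and go to step 1.

The fallback in step 1 is never used when $\rho=1$, and that case supplies the fallback for $\rho<1$.

**Scope and limitations.** Like [MSL, Theorem 4.4], our results assume exact computation and a library that contains the true game. Anything the learner retains from an episode must be included in the transcript. Corollary 4.5 needs $L$ to exceed $M^2$ by logarithmic factors, so at moderate confidence the bounds of Chen & Rakhlin (2025) may be more informative. We prove no matching lower bound for the expected stopping time or for an overrun probability that stays constant as $\delta\downarrow0$. We do not claim that the game can be solved efficiently.

## 6 WORKED INSTANCES

**The triangle.** With one query, $J$ is an infimum of linear functions and hence concave. It is also symmetric here, so its maximum over priors is at the uniform prior. The affinity $\sum_z(P_1(z)P_2(z)P_3(z))^{1/3}$ is concave and invariant under relabeling. It is therefore largest when each $P_i$ splits its free mass equally, where it equals $3(0.1\cdot0.45^2)^{1/3}=(2187/4000)^{1/3}$. Equation (B.1) and Proposition 4.6 give
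$$T=\frac{3}{\log(4000/2187)}\approx4.97 .$$
Thus the bet designed by hand in [MSL, Proposition D.4] has the best possible rate. At $\delta=0.05$, Algorithm 1 with $k=1$ and $\rho=1$ uses at most 20 episodes, whereas the general deadline of [MSL, Table 15] is 7,325. Here $r(u)=\min_iu_i$, so $T_\circ=1/J(\mathbf 1)=T/3$ and the factor $p+1$ in Proposition 4.6 is attained.

**Exhaustive search.** Take $M$ models with disjoint sets $\mathcal U_\theta$, and let query $q\in\Theta$ reveal whether $\theta=q$. Then $J(u)=\infty$ whenever $u$ charges two models, so $T=0$. Under a uniform prior, $n$ queries succeed with probability at most $(n+1)/M$. Hence $n^*(\delta)\ge(1-\delta)M-1$, and the remainder in (4.1) must grow at least linearly in $M$.

## 7 CONCLUSION

The common-law condition of [MSL] is the finite, qualitative case of two more precise statements. For arbitrary libraries with countable feedback and compact channels, learnability at small $\delta$ depends on the models near each admissible profile. For finite libraries with general dominated feedback, the joint information determines the optimal deadline to first order, uniformly over channels. We leave open the exact order of the remainder and the optimal deadline when both the library and the query pool are infinite.

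## A WHAT IS INHERITED AND WHAT IS NEW

The problem, the Helly reduction, the common-law argument and the use of transcript frequencies come from [MSL]. The quantity $1/(1-r^*)$ is the fractional covering number of Chen et al. (2024). Describing an error exponent by a dynamic game follows Komiyama et al. (2022) and Vijayan (2025), and reaching a nonconvex target by a fixed time is weak approachability (Vieille, 1992). Lemma B.1 extends the two-hypothesis detectors of Goldenshluger et al. (2015), and Lemma B.2 is the classical geometric tilt. Lemma B.3 combines multiplicative weights (Freund & Schapire, 1999) with steering by an auxiliary trajectory (Krasovskii & Subbotin, 1988). Its use in Proposition 4.6 follows the response-based idea of Bernstein & Shimkin (2015).

The main new step is to play the game on model weights, with empirical laws removed from its state. Both reductions then rest on inequalities that hold at every transcript. This is why they need no alphabet size, support condition or moment bound.

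## B TECHNICAL STATEMENTS

Assumption 3.2 holds in this appendix. For a prior $w$ with support $W$, write $G(a)=\prod_{\theta\in W}a_\theta^{w_\theta}$. Let laws $P_\theta$ have densities $\varphi_\theta$ with respect to $\mu$, and put $\alpha=\int G(\varphi)\,d\mu$. If $\alpha>0$ and $R^*$ has density $G(\varphi)/\alpha$, then
$$\sum_{\theta\in W}w_\theta\mathrm{KL}(R\|P_\theta)=\mathrm{KL}(R\|R^*)-\log\alpha .$$
If $\alpha=0$, no $R$ is dominated by all the $P_\theta$, and the left side is infinite. Hence
$$J_q(w)=-\log\sup_{P_\theta\in\mathcal P_\theta(q)}\int G(\varphi)\,d\mu .\tag{B.1}$$

**Lemma B.1 (Balanced betting factors).** *If $0<h<J_q(u)$, there are measurable functions $e_\theta:\mathcal Z\to(0,\infty)$ for $\theta\in\operatorname{supp}u$, each taking finitely many values, such that*
$$\sup_{P\in\mathcal P_\theta(q)}\mathbb E_Pe_\theta\le1\qquad\text{and}\qquad\sum_\theta u_\theta\log e_\theta(z)\ge h\quad\text{for all }z .$$

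*Proof.* By homogeneity, assume that $u=w$ is a prior. Let $\mu$ dominate the channels at $q$, and put $a=e^{-J_q(w)}<e^{-h}$. For $\zeta>0$ let $B=1+1/\zeta$ and
$$\mathcal F=\{f\in L^\infty(\mu)^W:0\le f_\theta\le B,\ G(f)\ge1\text{ a.e.}\}.$$
By the AM–GM inequality, $G(f)\ge1$ is equivalent to $\sum_\theta w_\theta c_\theta f_\theta\ge G(c)$ for all positive rational vectors $c$. Thus $\mathcal F$ is nonempty, convex and weak-* compact.

The function $\Phi(f,\varphi)=\sum_\theta w_\theta\int f_\theta\varphi_\theta\,d\mu$ is affine and continuous in each argument, and the tuples $\varphi$ of channel densities form a convex set. Sion's (1958) minimax theorem, which needs compactness on one side only, gives $\min_{\mathcal F}\sup_\varphi\Phi=\sup_\varphi\min_{\mathcal F}\Phi$.

Fix $\varphi$, and put $\bar\varphi=\sum_\theta w_\theta\varphi_\theta$ and $\varphi'_\theta=\varphi_\theta+\zeta\bar\varphi$. Define $f_\theta=G(\varphi')/\varphi'_\theta$ where $\bar\varphi>0$, and $f_\theta=1$ elsewhere. Then $G(f)=1$, and $f_\theta\le B$ because $G(\varphi')\le(1+\zeta)\bar\varphi$. Moreover
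$$\sum_\theta w_\theta f_\theta\varphi_\theta\le G(\varphi')\le G(\varphi)+\omega(\zeta)\bar\varphi ,$$
where $\omega(\zeta)=\max\{G(b+\zeta\mathbf 1)-G(b):b\in[0,\infty)^W,\ \langle w,b\rangle=1\}$ tends to zero with $\zeta$ by uniform continuity. So the minimax value is at most $a+\omega(\zeta)$.

Take a minimizer $f$, modified on a null set so that its constraints hold everywhere. Then $B^{-1/w_\theta}\le f_\theta\le B$. Round $f_\theta$ up to an integer power of $1+\zeta$ to obtain a finite-valued $\tilde f_\theta$. Put $\sigma_\theta=\sup_{P\in\mathcal P_\theta(q)}\mathbb E_P\tilde f_\theta$ and $e_\theta=\tilde f_\theta/\sigma_\theta$. Then
$$G(e)\ge\frac1{G(\sigma)}\ge\frac1{\sum_\theta w_\theta\sigma_\theta}\ge\frac1{(1+\zeta)(a+\omega(\zeta))},$$
which exceeds $e^h$ for small $\zeta$. □

**Lemma B.2 (Reference laws).** *If $J(u)<\infty$ and $\zeta>0$, there are universally measurable kernels $q\mapsto P^q_\theta\in\mathcal P_\theta(q)$, for $\theta\in\operatorname{supp}u$, and $q\mapsto R^q$, with finite, jointly universally measurable densities $\ell^q_\theta=dR^q/dP^q_\theta$ such that*
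$$\sum_\theta u_\theta\log\ell^q_\theta(z)\le J(u)+\zeta\quad\text{for all }q,z .$$

*Proof.* Let $w=u/|u|$. By (B.1), each $q$ has a tuple of channel laws whose affinity $\alpha$ satisfies $-|u|\log\alpha\le J(u)+\zeta$. Take densities $\varphi_\theta$ with respect to the average of these laws, and let $R^q$ have density $G(\varphi)/\alpha$. Put $\ell^q_\theta=G(\varphi)/(\alpha\varphi_\theta)$ where $G(\varphi)>0$, and zero elsewhere. The displayed sum is then $-|u|\log\alpha$ or $-\infty$.

Measurability is immediate for countable $\mathcal Q$. In general, densities on a standard Borel space have versions jointly Borel in the laws and the point (Dellacherie & Meyer, 1982, V.58). The eligible pairs of a query and a tuple therefore form a Borel set with nonempty sections. Such a set has a universally measurable selection, by the Jankov–von Neumann theorem (Bertsekas & Shreve, 1978, Proposition 7.49). □

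**Lemma B.3 (Tracking).** *Take $\beta,\gamma,K$ as in Theorem 4.4, and start from $y_0=0$ and $u_1=\beta\mathbf 1$. At step $i$, provided $A_i=\{\theta:y_{i-1,\theta}<1\}$ is nonempty, two nonnegative vectors supported in $A_i$ are presented: first $g_i$ with $\langle u_i,g_i\rangle\le1$, then $v_i$ with $\langle u_i,v_i\rangle=1$. Set $y_i=y_{i-1}+v_i$ and*
$$u_{i+1,\theta}=\max\{\beta,\ u_{i,\theta}e^{\beta(g_{i,\theta}-v_{i,\theta})}\}\quad\text{for }\theta\in A_{i+1},$$
*with $u_{i+1,\theta}=0$ otherwise. Then:*

*(a) $|u_i|\le5M\beta^2$ at the start of step $i$;*

*(b) once $g_i$ is presented, $\sum_{l\le i}g_{l,\theta}\le y_{i-1,\theta}+\gamma$ for every $\theta\in A_i$;*

*(c) fewer than $K$ steps can be completed.*

*Proof.* Consider one coordinate $\theta\in A_l$ of a completed step $l$, drop the indices, and put $\xi=g-v$. Both $g$ and $v$ lie in $[0,1/u]$, and $u\ge\beta$. Hence $\beta|\xi|\le u|\xi|\le1$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives
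$$ue^{\beta\xi}\le u+\beta u\xi+\beta^2(g+v).$$
Taking the maximum with $\beta$ adds at most $\beta(1-e^{-\beta v})\le\beta^2v$. Summing over coordinates and using $\langle u_l,g_l-v_l\rangle\le0$ yields
$$|u_{l+1}|\le|u_l|+\beta^2(|g_l|+2|v_l|).\tag{B.2}$$

We prove (a) and (b) together by induction on $i$. A coordinate of $y$ stops growing once it reaches one, so it never exceeds $1+1/\beta$. By (b) at the last earlier step with $\theta\in A_l$, we have $\sum_{l<i}g_{l,\theta}\le2$ for every $\theta$. Then (B.2) gives
$$|u_i|\le M\beta+M\beta^2(4+2/\beta)\le5M\beta^2 .$$
For $\theta\in A_i$, the update rule gives $u_{i,\theta}\ge\beta\exp\big(\beta(\sum_{l<i}g_{l,\theta}-y_{i-1,\theta})\big)$. Combining this with (a) and $g_{i,\theta}\le1/\beta$,
$$\sum_{l\le i}g_{l,\theta}-y_{i-1,\theta}\le\frac{\log(5M\beta)+1}{\beta}\le\gamma .$$

For (c), each completed step has $|v_i|\ge1/(5M\beta^2)$ by (a), while $\sum_i|v_i|\le4M/3$. So there are at most $20M^2\beta^2/3<K$ completed steps. □

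## C PROOFS OF THE MAIN RESULTS

### C.1 ARBITRARY LIBRARIES

*Proof of Theorem 4.1.* For every $C\subseteq\Theta$ there is a distribution $\pi_C$ on $X$ with $\pi_C(\mathcal U_\theta)\ge1-r^*(C)$ for all $\theta\in C$. For finite $C$ this is the matrix minimax theorem, since policies produce finitely many patterns of served models. For general $C$, each constraint defines a weakly closed subset of the compact space of distributions on $X$, and any finitely many of these subsets intersect.

*Part 1.* Fix $\delta_0\in(\delta^*,\delta)$ and put $\zeta=\delta-\delta_0$. In epoch $j=1,2,\dots$, run each of the first $j$ queries $N_j=\lceil j8^j/\zeta\rceil$ times. Let $\hat s_j$ consist of this epoch's empirical laws, with a fixed law at the other queries, and put $C_j=C_{2^{-j}}(\hat s_j)$. Stop at the first $j$ with $r^*(C_j)\le\delta_0$, and draw the output from $\pi_{C_j}$.

Fix the true model $\theta$ and a selector. At a sampled query, the average of the conditional laws lies in $\mathcal P_\theta(q)$ by convexity. By orthogonality of martingale increments, its expected squared $\ell_2$ distance from the empirical law is at most $1/N_j$. Unsampled queries contribute at most $\sqrt2\cdot2^{-j-1}$ to $d$. Markov's inequality therefore gives
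$$\mathbb P_\theta\{\text{epoch }j\text{ is run and }\theta\notin C_j\}\le j4^j/N_j\le\zeta2^{-j}.$$
So a wrong policy is returned with probability at most $\zeta+\delta_0=\delta$.

For termination, let $S\subseteq\bigcup_\vartheta S_\vartheta$ be compact. Each $s\in S$ has a radius $\eta_s>0$ with $r^*(C_{2\eta_s}(s))\le\delta_0$. Cover $S$ by finitely many of the open balls of radius $\eta_s$, and let $\eta$ be their smallest radius. Then $r^*(C_\eta(s))\le\delta_0$ for all $s\in S$. Consequently the learner stops in epoch $j$ whenever $2^{1-j}\le\eta$ and $d(\hat s_j,S)\le2^{-j}$.

Taking $S=S_\theta$, which is a compact product, shows that the learner continues past a large epoch $j$ with probability at most $\zeta2^{-j}$. It thus stops almost surely and is correct. If $S=\bigcup_\vartheta S_\vartheta$ is compact, then at the first $j$ with $2^{1-j}\le\eta$, either $d(\hat s_j,S)\le2^{-j}$ or $C_j=\varnothing$. The learner stops in both cases.

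*Part 2.* Take a correct learner and $s\in S_{\theta_0}$. Let $\mathbb Q$ be the law of the experiment when query $q$ always returns a draw from $s_q$. Fix $n$ and $\zeta>0$. As $s'\to s$, the probability of each history of length $n$ under $s'$ converges to its probability under $s$. There are countably many histories, so Scheffé's lemma gives convergence in total variation.

Each $\theta\in C_\eta(s)$ can play a profile within $\eta$ of $s$. Hence, for small $\eta$,
$$\mathbb Q\{\tau\le n,\ \hat x\notin\mathcal U_\theta\}\le\delta+\zeta\quad\text{for all }\theta\in C_\eta(s).$$
Averaging over priors gives $\mathbb Q\{\tau\le n\}\,r^*(C_\eta(s))\le\delta+\zeta$. It follows that
$$\mathbb Q\{\tau<\infty\}\ \inf_\eta r^*(C_\eta(s))\le\delta .$$
Since $s$ is admissible under $\theta_0$, the first factor is at least $1-\delta$, and it is one for an almost surely terminating learner. Taking the supremum over $s$ gives $(1-\delta)\delta^*\le\delta$ and $\delta^*\le\delta$, respectively.

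*Part 3.* With no local obstruction, $\delta^*=0$ and part 1 applies. With one, $\delta^*\ge1/(p+1)$, so $\delta^*/(1+\delta^*)\ge1/(p+2)$ and part 2 applies.

For sharpness, let $X$ be the simplex on actions $0,\dots,p$, and take $1-1/p<\varepsilon<1-1/(p+1)$. There is one query. Model $0$ has zero payoff and always emits the symbol $0$. Model $j\ge1$ has $\mathrm{Gap}_j(x)=1-x_{j\bmod(p+1)}$; it emits $j$ with probability $2^{-j}$ and $0$ otherwise. Any $p+1$ consecutive models with $j\ge1$ form a conflict, so the profile of model $0$ is a local obstruction, although no two models share a law.

Consider the following learner. With probability $1/(p+2)$, it waits for a nonzero symbol and then plays optimally for the revealed model. Otherwise it omits a uniformly random action and immediately returns the uniform mixture of the other $p$. Under model $0$ it fails only by waiting forever. Under model $j\ge1$ it fails only by omitting action $j\bmod(p+1)$. Each event has probability $1/(p+2)$, so the learner is correct at $\delta=1/(p+2)$. □

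*Proof of Corollary 4.2.* The tuples in $\Theta^{p+1}$ with $\Gamma\ge\varepsilon$ form a compact set $D$, and none of them shares a law at every query. For each $q$, the tuples that share a law at $q$ form a closed set. Hence there is a nonempty finite pool $\mathcal Q_0$ on which no tuple in $D$ shares a profile.

Restrict to $\mathcal Q_0$. The closed graphs make $\bigcup_\theta S_\theta$ compact. If $s$ were a local obstruction, each $C_{1/j}(s)$ would contain a tuple from $D$. A subsequence would converge to a tuple in $D$ whose members all admit $s$, a contradiction. Thus $\delta^*=0$, and Theorem 4.1(1) applies. □

### C.2 FROM A WINNING STRATEGY TO A LEARNER

We first settle when the game can be won. Suppose that $J(\mathbf 1_\Xi)=0$ for a conflict $\Xi$. By monotonicity, a move supported in $\Xi$ has infinite cost and is illegal. The opponent can answer every other move outside $\Xi$, which keeps $y=0$ on $\Xi$. So every $\mathcal T_k(\rho)$ is empty.

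Suppose instead that $J(\mathbf 1_\Xi)>0$ for all conflicts. With live set $A$, the move $\mathbf 1_A/|A|$ has finite cost and forces $v_\theta\ge1$ for some live $\theta$. Hence $T_M<\infty$. This proves the criterion in Theorem 4.4(3). It also shows that $T<\infty$ whenever some $\mathcal T_k(\rho)$ is nonempty.

*Proof of Theorem 4.4(1).* Run Algorithm 1. A legal move has $J(u)>0$, and $m>\Lambda_+/J(u)$, so step 2 can choose a query. Lemma B.1 gives $\langle u,\log^+E\rangle\ge\Lambda_+$ on every path. Thus $v$ is a valid reply, and $\Lambda_+v_\theta\le\log^+E_\theta$. The game ends after at most $k$ blocks. If its final clock is $c$, these blocks use at most $\Lambda_+c+k$ episodes.

Under model $\theta$ and any selector, each block satisfies $\mathbb E_\theta[E_\theta\mid\text{past}]\le1$, and hence $\mathbb E_\theta[\max(1,E_\theta)\mid\text{past}]\le2$. The final evidence therefore satisfies $\mathbb E_\theta e^{\Lambda_+y_\theta}\le2^k$. By Markov's inequality,
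$$\mathbb P_\theta\{y_\theta\ge\rho\}\le\delta^\rho,\qquad\mathbb P_\theta\{y_\theta\ge1\}\le(2/e)\,\delta .$$
If the final $y_\theta$ is below $\rho$, then $\theta$ was always urgent. The fallback is then unused and $c\le t_\theta$, so the deadline is met. A policy returned without the fallback can be wrong only if $y_\theta\ge1$.

When $\rho=1$, live and urgent coincide, so the fallback is never used. For $t=a\mathbf 1$ the clock never exceeds $a$, and we obtain
$$n^*(\delta)\le T_k(L+k)+k .\tag{C.1}$$
When $\rho<1$, the fallback exists by (C.1) and $T<\infty$. The total error is at most $(2/e+1/4)\delta<\delta$. The clock never exceeds $\max_\theta t_\theta$, so the stopping time is bounded. □

### C.3 FROM A LEARNER TO A WINNING STRATEGY

*Proof of Theorem 4.4(2).* Take a learner that attains $n$, and let it repeat a fixed query after it stops. Put $t=(n+K\mathbf 1)/\Lambda$, and fix an integer $N\ge\max\{1,\max_\theta n_\theta\}$.

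Suppose that $t\notin\mathcal T_K(\rho)$. From a position where the learner cannot force a win in $j\ge1$ moves, each legal move has a reply after which it cannot force a win in $j-1$ moves. Fix such replies, starting from $j=K$. We use them to construct a reference law $\mathbb Q$ and one selector for each model.

*The stages.* Run the process of Lemma B.3, identifying its vector $y$ with the evidence in the game. Stage $i$ consists of
$$m_i=\min\{\lfloor\Lambda/J(u_i)\rfloor,\ N\}$$
episodes. If $m_i\ge1$, then $J(u_i)<\infty$, and we take the kernels of Lemma B.2 for $u_i$ with $\zeta=1/N$. Under $\mathbb Q$, a query $q$ in this stage is answered from $R^q$.

For $\theta\in A_i$, let $\Delta_{i,\theta}$ be the sum of $\log\ell^q_\theta(Z)$ over the stage, and put $\Delta_{i,\theta}=0$ otherwise. Write $\Delta_i^+$ and $\Delta_i^-$ for the positive and negative parts. On every path,
$$\langle u_i,\Delta_i\rangle\le\Lambda+1 .$$
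The stage *passes* if $\langle u_i,\Delta_i^-\rangle\le|u_i|\log4$. If it does not pass, abandon the construction. If it passes, present $g_i=\lceil\Delta_i^+\rceil/(\Lambda+K)$, with rounding in each coordinate. This is permitted in Lemma B.3, because $3\le|u_i|\le5M\beta^2$ gives
$$\langle u_i,\lceil\Delta_i^+\rceil\rangle\le\Lambda+1+(1+\log4)|u_i|\le\Lambda+3|u_i|\le\Lambda+K .$$
If $u_i$ is a legal move, play it, present the fixed reply as $v_i$, and begin the next stage. If $u_i$ is illegal, declare the construction *complete*.

By Lemma B.3(c), there are at most $K$ stages, so no position reached is a win. In particular, every $A_i$ is a conflict. Each $g_i$ has finitely many possible values given the earlier ones. Only finitely many weight vectors can therefore occur, and the construction is measurable. After it ends, define $\mathbb Q$ by any fixed transcript law.

*Completion has probability at least $2^{-K}$.* For $\theta\in A_i$ we have $\mathbb E_{R^q}[1/\ell^q_\theta]\le1$. Hence $\mathbb E_{\mathbb Q}[e^{-\Delta_{i,\theta}}\mid\text{past}]\le1$, however the learner chooses its queries within the stage. By convexity,
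$$\mathbb E_{\mathbb Q}\big[e^{\langle u_i,\Delta_i^-\rangle/|u_i|}\,\big|\,\text{past}\big]\le\sum_\theta\frac{u_{i,\theta}}{|u_i|}\,\mathbb E_{\mathbb Q}\big[1+e^{-\Delta_{i,\theta}}\,\big|\,\text{past}\big]\le2 .$$
So each stage passes with conditional probability at least $1/2$, and
$$\mathbb Q\{\text{complete}\}\ge2^{-K}.\tag{C.2}$$

*Completion forces a wrong or late answer.* Suppose that the construction completes at stage $i$, after $\nu=\sum_{l\le i}m_l$ episodes, and write $y=y_{i-1}$. Since $u_i$ is illegal, some $\theta_0$ has $y_{\theta_0}<\rho$ and $\sum_{l\le i}1/J(u_l)>t_{\theta_0}$. If some $m_l=N$, then $\nu\ge n_{\theta_0}$. Otherwise
$$\nu\ge\Lambda\sum_{l\le i}1/J(u_l)-K>n_{\theta_0}.$$
Thus if $\tau>\nu$, the learner is late for $\theta_0$. If $\tau\le\nu$, its output fails to serve some member of the conflict $A_i$. The completion event is therefore covered by the $2M$ events
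$$F_\theta=\{\text{complete},\ y_\theta<1,\ \tau\le\nu,\ \hat x\notin\mathcal U_\theta\},\qquad F'_\theta=\{\text{complete},\ y_\theta<\rho,\ \tau>\nu\ge n_\theta\}.$$

*Change of measure.* Under model $\theta$, let the selector compute the same stages from the observed history. It uses the current kernel $P^q_\theta$ while the construction is running and $\theta$ is live, and any admissible kernel otherwise.

The events $F_\theta$ and $F'_\theta$ are determined at the bounded time $\nu$, and on them $\theta$ is live in every stage. There the density of $\mathbb Q$ with respect to $\mathbb P_\theta$ up to time $\nu$ is $\exp(\sum_{l\le i}\Delta_{l,\theta})$. By Lemma B.3(b), this is at most $\exp\big((\Lambda+K)(y_\theta+\gamma)\big)$. The learner's two guarantees give
$$\mathbb Q(F_\theta)\le e^{(\Lambda+K)(1+\gamma)-L},\qquad\mathbb Q(F'_\theta)\le e^{(\Lambda+K)(\rho+\gamma)-\rho L}.$$

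By the definition of $\Lambda$, we have $\Lambda+K\le L-(\gamma L+K)/\rho\le L$. Hence $(\Lambda+K)(\rho+\gamma)\le\rho L-K$. Dividing by $\rho\le1$ also gives $(\Lambda+K)(1+\gamma)\le L-K$. With (C.2), this yields $2^{-K}\le2Me^{-K}$, which is false because $K\ge72M^2$. So $t\in\mathcal T_K(\rho)$. □

### C.4 THE OPTIMAL CONSTANT

*Proof of Theorem 4.4(3).* The finiteness criterion was proved in Appendix C.2. Let $T<\infty$, and take $k$ with $T_k<\infty$. Part 2 with $\rho=1$, together with (C.1), gives for large $L$
$$T_K\big((1-\gamma)L-2K\big)-K\le n^*(\delta)\le T_k(L+k)+k .$$
Divide by $L$, let $L\to\infty$, and take the infimum over $k$. This gives $(1-\gamma)T_K\le T$.

The left inequality above holds for every $L$, since it is trivial when $\Lambda\le0$. With $T_K\ge T$, it gives the lower half of (4.1). For the upper half, use (C.1) with $k=K$, the bound $T_K\le(1+2\gamma)T$, and $(1+2\gamma)(L+K)\le L+2\gamma L+2K$.

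If $T=\infty$, some conflict $\Xi$ has $J(\mathbf 1_\Xi)=0$, and by monotonicity we may take $|\Xi|\le p+1$. In episode $j$, use the kernels of Lemma B.2 for $u=\mathbf 1_\Xi$ with slack $\zeta2^{-j}$. They satisfy $\sum_{\theta\in\Xi}\mathrm{KL}(R^q\|P^q_\theta)\le\zeta2^{-j}$. By the chain rule and Pinsker's inequality, the law of the entire experiment under each $\theta\in\Xi$ is within $\sqrt{\zeta/2}$ of one reference law in total variation. The success events of these models have empty intersection, so one of them fails with reference probability at least $1/(p+1)$. Hence every correct learner has $\delta\ge1/(p+1)-\sqrt{\zeta/2}$. Let $\zeta\downarrow0$. □

*Proof of Corollary 4.5.* Put $b=(L\log L/M^2)^{1/3}\ge10\log L$ and $\beta=\lceil b\rceil\le1.1b$. Since $M\beta\le2L$, we have $\gamma\le5(\log L)/b\le1/2$. With $D=(ML\log L)^{2/3}$, it follows that $\gamma L\le5D$ and $K\le10D$. Substitute in (4.1).

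For the second claim, Theorem 4.4(1) shows that every point of $\bigcup_k\mathcal T_k(\rho)$ is such a limit, and a diagonal choice extends this to the closure. Conversely, let $n(\delta)/L\to t$, and fix $\beta$ large enough that $\gamma<\rho/2$. Theorem 4.4(2) puts $t/(1-\gamma/\rho)$ in the closure. Let $\beta\to\infty$. □

*Proof of Proposition 4.6.* We use the game with $\rho=1$.

*Lower bound.* Fix $u$ with $r(u)>0$ and $J(u)<\infty$. Against a legal move $u'$, choose $\theta\in\operatorname{supp}u'$ that minimizes $\lambda=u_\theta/u'_\theta$, and reply $v=\mathbf 1_{\{\theta\}}/u'_\theta$. Since $\lambda u'\le u$, monotonicity gives $\langle u,v\rangle=\lambda\le J(u)/J(u')$. Thus $\langle u,y\rangle\le J(u)\,c$ throughout. At a win, some policy serves all live models, so $\langle u,y\rangle\ge r(u)$. Hence $T\ge r(u)/J(u)$.

*Upper bound.* Assume $T_\circ<\infty$, and play the weights $u_i$ of Lemma B.3 until the game is won. Their support $A_i$ is a conflict, so $r(u_i)>0$. Let $x_i$ attain $r(u_i)$, and present
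$$g_{i,\theta}=\mathbf 1\{\theta\in A_i,\ x_i\notin\mathcal U_\theta\}/r(u_i),$$
which has $\langle u_i,g_i\rangle=1$. Choose a conflict $\Xi\subseteq A_i$ with at most $p+1$ members. Each $x_l$ with $l\le i$ fails some member of $\Xi$, so Lemma B.3(b) gives
$$\sum_{l\le i}\frac1{J(u_l)}\le T_\circ\sum_{l\le i}\frac1{r(u_l)}\le T_\circ\sum_{\theta\in\Xi}\sum_{l\le i}g_{l,\theta}\le(p+1)(1+\gamma)T_\circ .$$
All moves are legal for this common deadline, and by Lemma B.3(c) the learner wins in fewer than $K$ moves. Let $\beta\to\infty$.

*A single conflict.* Put $\bar J=\sup_{|w|=1}J(w)$. A move $w$ with $|w|=1$ forces some $v_\theta\ge1$ and wins, so $T\le1/\bar J$. If $\bar J<\infty$, the reply $v=\mathbf 1_{\operatorname{supp}u}/|u|$ raises each coordinate by at most $1/|u|\le\bar J/J(u)$. No coordinate then reaches one before the clock reaches $1/\bar J$. □

*Proof of Corollary 4.7.* If $\Theta$ is not a conflict, both sides vanish. Otherwise put $\bar T=\sup_FT(F)$. A learner for $\Theta$ is also a learner for each $F$, so Theorem 4.4(3) gives $\liminf n^*(\delta)/L\ge\bar T$.

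For the converse, assume $\bar T<\infty$ and fix $\zeta>0$ with $\zeta\bar T<1$. Partition $[\log\pi_0,0]^{\mathcal Z}$ into finitely many boxes of side at most $\zeta$. Put two models in the same *cell* if, at every query, the log-probability vectors of their channels meet the same boxes. There are finitely many cells. For each union of cells that is a conflict, choose a finite conflict inside it, and let $F$ be the union of these choices.

Run a learner for $F$ with error $e^{-L'}$ and deadline $n\le(\bar T+o(1))L'$. Given its output $x$, let $V$ be the union of the cells in which $x$ serves every member of $F$. By the choice of $F$, the set $V$ is not a conflict. Return a policy that serves all of $V$.

This policy can fail $\theta$ only if $x$ fails some $\theta'\in F$ in the cell of $\theta$. Any selector under $\theta$ can be imitated under $\theta'$ so that each conditional probability changes by a factor of at most $e^\zeta$. The error under $\theta$ is therefore at most
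$$|F|e^{\zeta n-L'}\le e^{-(1-\zeta\bar T-o(1))L'}.$$
Thus $\limsup n^*(\delta)/L\le\bar T/(1-\zeta\bar T)$. Let $\zeta\downarrow0$. □
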